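\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\ind}{\mathbf 1}

\title{Consistent and Rate-Optimal Estimation in\\ Arbitrary Preferential Attachment Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the attachment function $f$ of a preferential attachment tree from one unlabelled snapshot, assuming only that $f$ is positive. Our estimator of $f(k)/f(1)$ is almost surely consistent whenever $\sum_j(\sum_{i>j}1/f(i))^k=\infty$. When this series converges, consistent estimation is impossible even from the whole history of the tree. The error is almost surely $O(\sqrt{\log\log N/N})$, where $N$ is the number of nodes of degree above $k$, and this order is optimal.
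\end{abstract}

\section{Introduction}

Preferential attachment (PA) was put forward in \cite{BA} to explain heavy-tailed degrees in networks. In its general form the mechanism is governed by a function $f:\mathbb N_+\to(0,\infty)$. We start from two nodes $v_1,v_2$ joined by an edge. When there are $n$ nodes, with degrees $d_1(n),\dots,d_n(n)$, a node $v_{n+1}$ arrives and is joined to $v_i$ with probability
\[
\frac{f(d_i(n))}{\sum_{j=1}^n f(d_j(n))}.
\]
Only ratios of values of $f$ matter, so we normalize $f(1)=1$ throughout. Let $N_k(n)$ and $N_{>k}(n)$ count the nodes of degree $k$ and of degree above $k$.

The tree can behave in very different ways. Suppose first that
\begin{equation}\label{malthus}
\text{the range of }\ \rho_f(\lambda)=\sum_{l\ge1}\prod_{i=1}^l\frac{f(i)}{\lambda+f(i)},\quad\lambda>0,\quad\text{contains a neighbourhood of }1.
\end{equation}
Then the associated branching process grows exponentially, and every $N_k(n)/n$ has a positive limit \cite{RTV}. For $f(j)=j^\gamma$ with $\gamma>1$, the branching process explodes and one node collects almost all edges \cite{OS,SV}. More general explosive trees are studied in \cite{IL}. An irregular $f$ can even cause explosion while all degrees stay finite \cite{GI}.

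The statistical problem is to recover $f$ from the final tree alone. Gao, van der Vaart, Castro and van der Hofstad \cite{GVCH} proved that under \eqref{malthus} the ratio $\hat r_k(n)=N_{>k}(n)/N_k(n)$ converges almost surely to $f(k)/\lambda^*$, where $\rho_f(\lambda^*)=1$. Thus $\hat r_k/\hat r_1$ is consistent for $f(k)$. Gao and van der Vaart \cite{GV} developed likelihood methods for parametric families of sublinear or affine functions. Rates for the degree counts under Malthusian assumptions are given in \cite{BBC}, and a computational one-snapshot method is proposed in \cite{PSS}. We know of no earlier consistency theorem for unrestricted $f$. The estimator $\hat r_k/\hat r_1$ cannot provide one, since it has the wrong limit for superlinear powers (Example~\ref{ex:power}).

Our contribution is to remove \eqref{malthus} altogether. We construct one estimator that is consistent for $f(k)$ whenever $f(k)$ can be consistently estimated at all, and we give an explicit necessary and sufficient condition for this. No growth, monotonicity or regularity assumption is made. The estimator also attains the best possible almost sure rate, even in comparison with estimators that see the entire history.

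Like \cite{RTV,OS,GVCH}, we use the continuous-time embedding that goes back to \cite{AK}. The limit theorems of Nerman \cite{Ner}, on which \cite{GVCH} rests, are not available here. Instead we treat the unobserved ages of the nodes as a nuisance parameter. We eliminate it by linear identities between subtree probabilities that hold at every age.

Section~\ref{sec:main} defines the estimator and states the results. Section~\ref{sec:bp} contains the probabilistic estimates. Section~\ref{sec:cons} proves consistency and the rate. Section~\ref{sec:lower} proves the converse statements and ends with open problems.

\section{Construction of the Estimator and Main Results}\label{sec:main}

Fix $k\ge2$ and put $L=k+4$. Let $\T$ be the set of finite rooted trees, up to isomorphism, in which every node has at most $L$ children. Write $|T|$ for the number of edges of $T$, and $\bullet$ for the one-node tree.

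For an ordered pair $(v',v)$ of adjacent nodes of the snapshot, delete the edge between them and root the component of $v$ at $v$. Let $B_T(n)$ be the number of pairs for which the result is $T$. These are essentially the fringe subtree counts of \cite{Ald,HJ}. They can be computed without labels and without knowing $v_1,v_2$.

Let $g:\{1,\dots,L+1\}\to(0,\infty)$ with $g(1)=1$ be a candidate for $f$. Give a node with $c$ children the weight $g(c+1)$. Let $w(T)\ge1$ be the total weight of $T$. Let $q(T',T)$ be the total weight of the nodes of $T'$ at which attaching a leaf produces $T$. Define $p_T^g$, for $T\in\T$, by
\begin{equation}\label{forward}
\frac{d}{dt}p^g_T=-w(T)p_T^g+\sum_{T'}q(T',T)p^g_{T'},\qquad p^g_T(0)=\ind\{T=\bullet\}.
\end{equation}
In the continuous-time model, $p_T^f(t)$ is the probability that a node of age $t$ and its descendants form the tree $T$. One therefore expects
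\[
B_T(n)\approx\nu p_T^f:=\int p^f_T\,d\nu,
\]
where $\nu$ is the counting measure of the ages. Under \eqref{malthus} the ages are asymptotically exponential, which is why $\hat r_k$ works. In general we do not know $\nu$, so we fit it together with $g$. Put
\[
\psi(x)=\sqrt{(x+16)\log\log(x+16)},
\]
and for a finite measure $\nu$ on $[0,\infty)$ define
\begin{equation}\label{Q}
Q_n(g,\nu)=\max_{i\le L+1}|\log g(i)|+\max_{T\in\T,\ |T|\le\log n}\ \frac{|B_T(n)-\nu p_T^g|}{e^{|T|^2}\,\psi\bigl(N_{>(|T|\wedge L)}(n)\bigr)}.
\end{equation}
By any fixed rule, choose $(\hat g,\hat\nu)$ with $Q_n(\hat g,\hat\nu)\le\inf Q_n+1$. The estimator is
\[
\hat f_k(n)=\hat g(k).
\]
It is a penalized minimum distance estimator in the tradition of \cite{Wol}. The condition that replaces \eqref{malthus} is
\begin{equation}\label{cond}
\sum_{j=1}^\infty\Bigl(\sum_{i>j}\frac1{f(i)}\Bigr)^k=\infty .
\end{equation}
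It holds in particular if $\sum_i1/f(i)=\infty$.

\begin{theorem}\label{thm:main}
For every $f:\mathbb N_+\to(0,\infty)$ with $f(1)=1$ and every $k\ge2$, almost surely,
\begin{equation}\label{rate}
\sup_n\ \frac{1+N_{>k}(n)}{\psi(N_{>k}(n))}\,\bigl|\hat f_k(n)-f(k)\bigr|<\infty .
\end{equation}
If \eqref{cond} holds, then almost surely $N_{>k}(n)\to\infty$, so that $\hat f_k(n)\to f(k)$ and
\[
\hat f_k(n)-f(k)=O\Biggl(\sqrt{\frac{\log\log N_{>k}(n)}{N_{>k}(n)}}\Biggr).
\]
\end{theorem}

Neither the condition nor the rate can be improved, even if the history is observed and all other values of $f$ are known. Let $\Prob_\theta$ be the law of the whole sequence of labelled trees when $f(k)$ is replaced by $\theta>0$. This replacement does not affect \eqref{cond}.

\begin{theorem}\label{thm:lower}
Let $f$ and $k$ be as above, and let $\tilde\theta_n$ be any function of the history up to stage $n$.
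\begin{enumerate}
\item[(i)] If \eqref{cond} fails, the laws $\Prob_\theta$ are mutually absolutely continuous. Hence $\tilde\theta_n\to\theta$ in $\Prob_\theta$-probability for at most one $\theta$.
\item[(ii)] If \eqref{cond} holds, then for Lebesgue-almost every $\theta$, $\Prob_\theta$-almost surely,
\[
\limsup_{n\to\infty}\sqrt{\frac{N_{>k}(n)}{\log\log N_{>k}(n)}}\;|\tilde\theta_n-\theta|\ge\frac{\theta}{\sqrt2}.
\]
\end{enumerate}
\end{theorem}

\begin{example}
Under \eqref{malthus}, $N_{>k}(n)/n$ has a positive limit, so the error is $O(\sqrt{\log\log n/n})$. Condition \eqref{cond} holds for all $k$ far beyond that case. It does so for the irregular explosive function of \cite{GI}, which has $\sum1/f(i)=\infty$, and for $f(j)\propto j\log^2(j+1)$, which has $\rho_f\equiv\infty$.
\end{example}

\begin{example}\label{ex:power}
Let $f(j)=j^{1+\delta}$ with $\delta>0$. Then \eqref{cond} says that $k\delta\le1$. If $k\delta<1$, Theorem~1 of \cite{SV} gives, almost surely for $0\le j\le k$,
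\[
N_{>j}(n)\sim N_{j+1}(n)\sim n^{1-j\delta}\prod_{i=1}^j\frac{f(i)}{1-i\delta}.
\]
Hence $\hat r_k/\hat r_1\to f(k)(1-\delta)/(1-k\delta)\neq f(k)$, whereas $\hat f_k$ has error $O(\sqrt{n^{k\delta-1}\log\log n})$. If $k\delta=1$, the same theorem shows that $N_{>k}(n)$ is of order $\log n$, and the error is $O(\sqrt{\log\log\log n/\log n})$.
\end{example}

We shall use the following facts freely. The function $\psi$ is increasing, and it is concave as a geometric mean of concave functions. The ratio $\psi(x)/x$ decreases to $0$, and $\psi(a(1+x))\le2a\psi(x)$ for $a\ge1$.

\section{Branching Processes without a Malthusian Parameter}\label{sec:bp}

In this section $c,C$ denote positive, almost surely finite random variables. They may depend on $f$ and $k$, but not on $t$, $n$ or $T$.

\subsection{The tree in continuous time}

Each potential descendant $v$ of $v_1$ or $v_2$, including these two nodes, carries independent exponential variables $X_{v,i}$ of rates $f(i)$, $i\ge1$. Put $\zeta_{v,j}=\sum_{i\le j}X_{v,i}$ for $j\le\infty$. The nodes $v_1,v_2$ are born at time $0$. If $v$ is born at time $\sigma_v$, its $j$th child is born at time $\sigma_v+\zeta_{v,j}$. The degree of every node is its number of children plus one.

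Let $0=\tau_1=\tau_2<\tau_3<\cdots$ be the successive birth times, and let $\tau=\lim\tau_n\le\infty$. By the memoryless property, the trees at the times $\tau_n$ form the PA process, and
\begin{equation}\label{holding}
\tau_{n+1}-\tau_n=E_n\Big/\sum_{i\le n}f(d_i(n)),\qquad n\ge2,
\end{equation}
with $E_n$ independent standard exponential variables.

Equations \eqref{forward} are the forward equations for the tree formed by a node and its descendants. For $|T|=l$ their solution is
\begin{equation}\label{pT}
p_T^g(t)=t^l\sum_{\bullet=T_0,\dots,T_l=T}\ \prod_{i=1}^lq(T_{i-1},T_i)\int e^{-t\sum_{i=0}^lw(T_i)y_i}\,dy .
\end{equation}
The integral is over the simplex $\{y_i\ge0,\ \sum y_i=1\}$, of volume $1/l!$.

Let $S_l$ be the star whose root has $l$ children, all leaves. Let $P_l$ be the path with $l$ edges, rooted at an end. For $t<\tau$ define
\[
\nu_t=\sum_{v:\,\sigma_v\le t}\delta_{t-\sigma_v},\qquad u(s)=s\wedge1,\qquad m_l(t)=\nu_tu^l,
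\]
with $u^0=1$. The quantity $m_l(t)$ is nondecreasing in $t$ and nonincreasing in $l$.

\begin{lemma}\label{lem:age}
There is an almost surely finite $A\ge1$ such that, for all $t<\tau$,
\[
\int_{[1,\infty)}s\,\nu_t(ds)\le A\,\nu_t([1,\infty)),\qquad \nu_t((2A,\infty))\le\tfrac12\nu_t([1,\infty)).
\]
\end{lemma}

\begin{proof}
At least half the nodes of a tree have degree at most $2$, so the denominator in \eqref{holding} is at least $cn$. We may assume that $t\ge1$. If $\tau_n\le t-1<\tau_{n+1}$, then $\nu_t([1,\infty))=n$, and by the strong law of large numbers
\[
\int_{[1,\infty)}(s-1)\,\nu_t(ds)\le\sum_{i\le n}(\tau_{n+1}-\tau_i)=\sum_{j=2}^nj(\tau_{j+1}-\tau_j)\le C\sum_{j=2}^nE_j\le Cn .
\]
The second inequality follows by Markov's inequality.
\end{proof}

\subsection{Concentration of the subtree counts}

We need a standard integrable form of the law of the iterated logarithm.

\begin{lemma}\label{lem:lil}
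If $I$ is a counting process with unit jumps, $I(0)=0$ and continuous compensator $\Lambda$, then $\E\sup_t|I(t)-\Lambda(t)|/\psi(I(t))$ is bounded by a universal constant.
\end{lemma}

\begin{proof}
By Meyer's time-change theorem \cite{Mey}, $I=\Pi\circ\Lambda$ for a unit-rate Poisson process $\Pi$, possibly on an enlarged space. Let $\Gamma_j$ be its arrival times, with $\Gamma_0=0$. If $\Pi(x)=j$, then $|j-x|\le|\Gamma_j-j|+|\Gamma_{j+1}-j-1|+1$. It therefore suffices to show that $\sup_{j\ge1}|\Gamma_j-j|/\psi(j)$ is integrable. Doob's inequality for the exponential martingales gives
\[
\Prob\Bigl(\max_{j\le N}|\Gamma_j-j|\ge x\Bigr)\le2e^{-\min(x^2/N,\,x)/8}.
\]
For $N=2^{i+1}$, $x=z\psi(2^i)$ and $z\ge32$, the right side is at most $2(\log(2^i+16))^{-z/16}$. The sum over $i\ge0$ is $O(e^{-z/16})$.
\end{proof}

\begin{proposition}\label{prop:conc}
Almost surely, for all $n\ge2$, $T\in\T$ and $0\le l\le L$,
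\begin{gather}
|B_T(n)-\nu_{\tau_n}p_T^f|\le Ce^{|T|^2}\psi\bigl(m_{|T|\wedge L}(\tau_n)\bigr),\label{conc}\\
c\,(1+m_l(\tau_n))\le1+N_{>l}(n)\le C\,(1+m_l(\tau_n)).\label{compare}
\end{gather}
\end{proposition}

\begin{proof}
Here $w$ and $q$ are formed from $f$, and $t<\tau$. Let $Z_T(t)$ count the nodes whose descendant tree at time $t$ is $T$. Let $I_T(t)$ count those whose descendant tree has been $T$ at some time up to $t$, and put $O_T=I_T-Z_T$. Both $I_T$ and $O_T$ are at most $Z_{\ge|T|}$, where $Z_{\ge l}(t)$ counts the nodes with at least $l$ proper descendants.

A birth changes only the descendant trees of the newborn's ancestors, and these have distinct sizes. So $I_T$, for $T\neq\bullet$, and $O_T$ have unit jumps. Their compensators are, respectively,
\[
\int_0^t\sum_{T'}q(T',T)Z_{T'}(s)\,ds\qquad\text{and}\qquad\int_0^tw(T)Z_T(s)\,ds .
\]
Apply Lemma~\ref{lem:lil} to these processes stopped at $\tau_n$, and let $n\to\infty$. There are at most $4^l$ rooted trees with $l$ edges, so the resulting suprema are almost surely summable with weights $8^{-|T|}$. Thus, for either process $I$ with its compensator $\Lambda$,
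\begin{equation}\label{mart}
|I(t)-\Lambda(t)|\le C8^{|T|}\psi(I(t)).
\end{equation}

We first show by induction that
\begin{equation}\label{Zl}
Z_{\ge l}(t)\le C(1+m_l(t)),\qquad 0\le l\le L .
\end{equation}
We have $Z_{\ge0}=m_0$. For $1\le l\le L$ we have $Z_{\ge l}=\sum_{|T|=l}I_T$, and \eqref{mart} gives $I_T\le2\Lambda+C$. Hence
\[
Z_{\ge l}(t)\le C\Bigl(1+\int_0^tZ_{\ge l-1}(s)\,ds\Bigr)\le C\Bigl(1+t+\int_0^tm_{l-1}(s)\,ds\Bigr).
\]
The last integral is at most $\int s\,u(s)^{l-1}\nu_t(ds)\le Am_l(t)$, by Lemma~\ref{lem:age}. Since $v_1$ has age $t$, that lemma also gives $t\le1+Am_l(t)$. This proves \eqref{Zl}.

Next put $\Delta_T(t)=Z_T(t)-\nu_tp_T^f$. Let $M_T$ be the compensated $I_T$ minus the compensated $O_T$, with the first term omitted when $T=\bullet$. Summing the integrated form of \eqref{forward} over the nodes gives
\[
\Delta_T(t)=M_T(t)+\int_0^t\Bigl(\sum_{T'}q(T',T)\Delta_{T'}(s)-w(T)\Delta_T(s)\Bigr)ds .
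\]
Solving this linear equation and using $w(T)\ge1$, we get
\begin{equation}\label{duhamel}
|\Delta_T(t)|\le2\sup_{s\le t}|M_T(s)|+\sum_{T'}q(T',T)\int_0^te^{-(t-s)}|\Delta_{T'}(s)|\,ds .
\end{equation}
Let $l=|T|$. By \eqref{mart} and \eqref{Zl}, the first term is at most $C8^l\psi(m_{l\wedge L}(t))$. The tree $T$ has at most $l$ predecessors $T'$, each with $l$ nodes, so $\sum_{T'}q(T',T)\le Cl^2$. Moreover, for $l\ge1$,
\[
\int_0^te^{-(t-s)}\psi\bigl(m_{(l-1)\wedge L}(s)\bigr)\,ds\le\psi\bigl(m_{l\wedge L}(t)\bigr).
\]
For $l>L$ this follows from monotonicity. For $l\le L$ it follows from Jensen's inequality, because a node of age $a$ contributes at most $u(a)^{l-1}(1-e^{-a})\le u(a)^l$ to $\int_0^te^{-(t-s)}m_{l-1}(s)\,ds$.

Induction in \eqref{duhamel} now gives $|\Delta_T(t)|\le c_l\psi(m_{l\wedge L}(t))$, with $c_0=C$ and $c_l=C8^l+Cl^2c_{l-1}$. In particular $c_l=O(e^{l^2})$.

Regard $v_1$ and $v_2$ as each other's parent. The pairs $(v',v)$ in which $v'$ is the parent of $v$ contribute exactly $Z_T(\tau_n)$ to $B_T(n)$. In any other contributing pair, $v$ is the parent of $v'$, and the descendant tree of $v'$ has $n-l-1\ge1$ nodes. Distinct descendant trees of equal size are disjoint, so there are at most $n/(n-l-1)\le l+2$ such pairs. This proves \eqref{conc}.

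Finally, $Z_{S_l}(\tau_n)\le N_{>l}(n)\le Z_{\ge l}(\tau_n)$, so \eqref{Zl} gives the upper bound in \eqref{compare}. By \eqref{pT}, $p^f_{S_l}\ge cu^l$ on $[0,2A]$. Lemma~\ref{lem:age} then gives $Z_{S_l}\ge cm_l-C\psi(m_l)$, which yields the lower bound.
\end{proof}

\subsection{How many nodes pass degree $k$}

For powers, the next result is due to Oliveira and Spencer \cite{OS}. Related criteria, under further hypotheses, appear in \cite[Theorem~2.10]{IL}. The idea of comparing a child's progress with the time left until its parent explodes comes from these papers.

\begin{proposition}\label{prop:crit}
If \eqref{cond} holds, then $N_{>k}(n)\to\infty$ almost surely. Otherwise $N_{>k}(n)$ is almost surely bounded.
\end{proposition}

\begin{proof}
By \eqref{compare}, $N_{>k}(n)$ is bounded if and only if $\Sigma=\sum_{\sigma_v<\tau}u(\tau-\sigma_v)^k$ is finite. For a fixed node, drop the index $v$ and put $Y_j=\sum_{i>j}X_i$ and $\mu_j=\E Y_j$. Condition \eqref{cond} reads $\sum_j\mu_j^k=\infty$.

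Assume \eqref{cond}, and consider the event $\{\Sigma<\infty\}$. On it $\tau<\infty$, and only finitely many degrees ever exceed $k$. If all final degrees were finite, they would be bounded, and \eqref{holding} would give $\tau\ge c\sum_nE_n/n=\infty$. So some node $v$ has $\tau=\sigma_v+\zeta_{v,\infty}$. Its children have ages $Y_j$ at time $\tau$, whence $\sum_jY_j^k<\infty$.

It suffices to show that this has probability zero for each fixed node. If $\sum1/f(i)=\infty$, then $Y_j=\infty$ almost surely. Otherwise
\[
\E e^{-sY_j}=\prod_{i>j}(1+s/f(i))^{-1}\le(s\mu_j)^{-1},
\]
so $\Prob(Y_j\le\epsilon\mu_j)\le e\epsilon$. Suppose that $\Omega'=\{\sum_jY_j^k\le a\}$ had positive probability for some $a<\infty$. For $\epsilon<\Prob(\Omega')/e$ we would get the contradiction
\[
a\ge\sum_j\E[Y_j^k;\Omega']\ge(\Prob(\Omega')-e\epsilon)\,\epsilon^k\sum_j\mu_j^k=\infty .
\]

Now assume that $\sum_j\mu_j^k<\infty$. Then $\tau\le\zeta_{v_1,\infty}<\infty$ almost surely. Define the positive operator
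\[
\mathcal Kh(t)=\sum_{j\ge1}\E\bigl[h(t-\zeta_j);\ \zeta_j\le t<\zeta_j+Y_j\bigr],
\]
and take $h(t)=t^{k-1}e^{\lambda t}$. Each term with $j\le k$ is at most $h(t)\E e^{-\lambda X_1}\le h(t)/\lambda$.

Put $F_i=f(1)\cdots f(i)$. The density of $\zeta_k$ is at most $F_kt^{k-1}$ on $[0,t]$. Hence, for $j>k$ and $s\le t$, the density $\pi_j$ of $\zeta_j$ satisfies
\[
e^{-\lambda s}\pi_j(s)\le F_kt^{k-1}\,\E e^{-\lambda(\zeta_j-\zeta_k)}\le F_{k+1}t^{k-1}/\lambda .
\]
As $Y_j$ is independent of $\zeta_j$, the $j$th term of $\mathcal Kh(t)$ is at most
\[
\frac{F_{k+1}h(t)}\lambda\int_0^\infty r^{k-1}\Prob(Y_j>r)\,dr\le\frac{F_{k+1}h(t)}{\lambda}\,k!\,\mu_j^k .
\]
Here we used $\E Y_j^k\le k!\,\mu_j^k$, which is Minkowski's inequality. Thus $\mathcal Kh\le h/2$ for large $\lambda$.

Sum $(t-\sigma_v)^{k-1}$ over the descendants $v$ of $v_1$ in generation $d$ for which $\sigma_v\le t$ and $\sigma_{v'}+\zeta_{v',\infty}>t$ for all proper ancestors $v'$. By the branching property, the expectation of this sum is at most $\mathcal K^dh(t)\le2^{-d}h(t)$. The restriction on ancestors holds automatically when $t<\tau$. Therefore, for every $t$,
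\[
\E\sum_v(\tau\wedge t-\sigma_v)_+^k=k\int_0^t\E\Bigl[\sum_{\sigma_v\le s}(s-\sigma_v)^{k-1};\ s<\tau\Bigr]ds\le4k\int_0^th(s)\,ds<\infty .
\]
Since $\tau<\infty$, it follows that $\Sigma<\infty$ almost surely.
\end{proof}

\section{Consistency and Rate of the Estimator}\label{sec:cons}

It remains to show that the numbers $\nu p_T^f$ determine $f(k)$ stably when $\nu$ is unknown. This is a deterministic problem. Fix $R\ge2$, and call $g$ \emph{admissible} if $g(1)=1$ and $1/R\le g(i)\le R$ for $i\le L+1$. Write $G_l=g(1)\cdots g(l)$. Until the proof of Theorem~\ref{thm:main}, all constants, including those in $O(\cdot)$, depend only on $k$ and $R$. Estimates for functions are uniform on $[0,\infty)$.

\subsection{Two operations on trees}

Let $UT$ be the tree whose root has one child, with descendant tree $T$. For $T\ne\bullet$, let $VT$ be the tree whose root has two children, with descendant trees $\bullet$ and $T$. Conditioning on the ages of the children of the root gives $p^g_{UT}=\U_gp_T^g$ and $p^g_{VT}=\V_gp^g_T$. Here, with $b=g(2)$,
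\begin{align*}
\U_gh(t)&=\int_0^te^{-(t-s)-bs}h(s)\,ds,\\
\V_gh(t)&=b\iint_{t>s_1>s_2>0}e^{-(t-s_1)-b(s_1-s_2)-g(3)s_2}\bigl[h(s_1)e^{-s_2}+e^{-s_1}h(s_2)\bigr]\,ds_1ds_2 .
\end{align*}
These operators are positive, with $\U_g1\le1$ and $\V_g1\le2$. For $t\le1$ all the exponential factors are $1+O(t)$. Hence, for admissible $g$ and $i\le L+2$,
\begin{equation}\label{UV}
\U_gu^i=\frac{u^{i+1}}{i+1}+O(u^{i+2}),\qquad\V_gu^i=\frac{b\,u^{i+2}}{i+1}+O(u^{i+3}).
\end{equation}

The next lemma says that a subtree at the end of a long bare path must be young.

\begin{lemma}\label{lem:young}
If $J\ge1$ is an integer with $Jb>1$, then $\displaystyle\U_g^Ju^{i+1}\le\frac{i+1}{Jb-1}\,\U_g^Ju^i$.
\end{lemma}

\begin{proof}
Cauchy's formula for repeated integration, in the variable $e^{-bs}$, gives
\[
\U_g^Jh(t)=\frac{e^{-t}}{b^{J-1}(J-1)!}\int_0^te^{-(Jb-1)s}\bigl(1-e^{-b(t-s)}\bigr)^{J-1}h(s)\,ds .
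\]
For $h=u^i$ the integrand, extended by zero, is $s^ie^{-(Jb-1)s}$ times a nonincreasing function. After normalization it is therefore stochastically smaller than a gamma density with mean $(i+1)/(Jb-1)$. Now use $u(s)\le s$.
\end{proof}

\subsection{Identities that hold at every age}

At small ages $p^g_{S_l}\approx G_l\,p^g_{P_l}$. The key fact is that the error is exactly a finite combination of the probabilities of strictly larger trees. For example, \eqref{forward} gives
\[
p^g_{S_2}-b\,p^g_{P_2}=\tfrac b2\,p^g_{VP_1}-\bigl(1+g(3)-\tfrac b2\bigr)p^g_{US_2}.
\]
Smaller trees must be avoided. In an explosive model their counts can fluctuate by more than $N_{>l}(n)$ itself.

\begin{lemma}\label{lem:id}
Let $2\le l\le L$. There is a finite set $\mathcal A_l$, depending only on $l$ and $R$, of trees with more than $l$ edges and at most $l$ children per node, with the following property. For every admissible $g$ there are coefficients $a_T=O(1)$ such that
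\[
p^g_{S_l}-G_l\,p^g_{P_l}+\sum_{T\in\mathcal A_l}a_T\,p_T^g\equiv0 .
\]
\end{lemma}

\begin{proof}
We suppress $g$. By a \emph{combination} we mean a linear combination with $O(1)$ coefficients whose finite index set does not depend on $g$. Fix an integer $M>\max(l,R^2)$, and put $w_i=w(S_i)=i+g(i+1)$.

From \eqref{forward}, $p_{P_j}(t)=e^{-t}(1-e^{-bt})^j/(b^jj!)$. Let $\chi(P_j)=(-b)^jj!\binom Mj$ for $0\le j\le M$, and let $\chi=0$ on all other trees. By the binomial theorem,
\[
\sum_T\chi(T)p_T(t)=e^{-(1+Mb)t}.
\]
If the root of $T$ has exactly $l$ children, with descendant trees $T_1,\dots,T_l$, put $\Phi(T)=\prod_i\chi(T_i)$. Otherwise put $\Phi(T)=0$. Then $\Phi(S_l)=1$, and every other tree in the finite support of $\Phi$ has more than $l$ edges. Given the ages of the children of the root, their descendant trees are independent. Therefore
\begin{equation}\label{Phi}
\sum_T\Phi(T)p_T(t)=G_l\,e^{-t}\int_{t>s_1>\dots>s_l>0}\ \prod_{i=1}^le^{-\kappa_is_i}\,ds,\qquad\kappa_i=w_i-w_{i-1}+Mb\ge1 .
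\end{equation}
Integrate successively in $s_l,\dots,s_1$. The denominators that arise are sums of consecutive $\kappa_i$, and so are at least $1$. Hence \eqref{Phi} is a combination of $e^{-t}=p_{P_0}(t)$ and the functions $e^{-(w_i+iMb)t}$, $1\le i\le l$.

We now express these exponentials in a second way. First,
\begin{equation}\label{newton}
e^{-w_it}=\sum_{r=0}^i\frac{\prod_{j=0}^{r-1}(w_j-w_i)}{G_r}\,p_{S_r}(t),
\end{equation}
with empty products equal to $1$. Indeed, by \eqref{forward} the right side solves $y'=-w_iy$ with $y(0)=1$. Second, direct integration gives, for every $z$,
\[
e^{-(z+b)t}=p_{P_0}(t)-(z+b-1)\,\U[e^{-z\,\cdot}](t).
\]
Apply this identity $iM$ times, and then apply \eqref{newton}. This writes $e^{-(w_i+iMb)t}$ as a combination of path probabilities and of $p_{U^{iM}S_r}$, $r\le i$. The trees $U^{iM}S_r$ have at least $M>l$ edges.

Substituting in \eqref{Phi}, we obtain $p_{S_l}$ as a combination of $p_{P_0},\dots,p_{P_l}$ and of probabilities of trees with more than $l$ edges. No node in any of these trees has more than $l$ children. As $t\downarrow0$, we have $p_{P_j}\sim t^j/j!$, $p_{S_l}\sim G_lt^l/l!$ and $p_T=O(t^{|T|})$. So the coefficients of $p_{P_0},\dots,p_{P_{l-1}}$ vanish, and that of $p_{P_l}$ is $G_l$.
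\end{proof}

\subsection{Eliminating the ages}

\begin{proposition}\label{prop:stab}
There are $D$ and $C$, depending only on $k$ and $R$, for which the following holds. Let $f,g$ be admissible, let $\nu,\nu'$ be finite measures on $[0,\infty)$, and put $m_l=\nu u^l$. Suppose that $\nu((R,\infty))\le\frac12\nu([1,\infty))$ and that, for some $H\ge1$,
\begin{equation}\label{close}
|\nu p_T^f-\nu'p_T^g|\le H\psi(m_{|T|\wedge L})\qquad\text{for all }T\in\T\text{ with }|T|\le D .
\end{equation}
Then $m_k|f(k)-g(k)|\le CH\psi(m_k)$.
\end{proposition}

\begin{proof}
We may assume that $m_k>0$. Put $K=k+2=L-2$, and
\[
\eta_l=\psi(m_{l\wedge L}),\qquad e_l=\max_{i\le l}|f(i)-g(i)|,\qquad F_l=f(1)\cdots f(l).
\]

\emph{Step 1: test functions.} For $2\le l\le K$, write the identity of Lemma~\ref{lem:id} for $g$ as $\sum_T\phi_l(T)p_T^g=0$, and set
\[
h_l=\sum_T\phi_l(T)p^f_T=\sum_T\phi_l(T)(p_T^f-p_T^g).
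\]
For the trees in this sum, $p^g_T$ depends only on $g(1),\dots,g(l+1)$, and its leading Taylor coefficient at $0$ only on $g(1),\dots,g(l)$. By \eqref{pT}, $t^{-|T|}p_T^g(t)$ is smooth in $(t,g)$. Since $w\ge1$, the derivatives of $p_T^g$ in $g$ are bounded uniformly in $t$. Taylor's theorem in $t$ and the mean value theorem in $g$ therefore give
\begin{equation}\label{taylor}
h_l=\alpha_lu^l+\beta_lu^{l+1}+O(e_{l+1}u^{l+2}),
\end{equation}
where
\[
\alpha_l=\frac{F_l-G_l}{l!},\qquad\beta_l=-\frac{F_l}{(l+1)!}\bigl(f(l+1)-g(l+1)\bigr)+O(e_l).
\]
The explicit term in $\beta_l$ comes from the star, since the coefficient of $t^{l+1}$ in $p^f_{S_l}$ is $-F_l\sum_{i=0}^l(i+f(i+1))/(l+1)!$. The path $P_l$ and the trees with $l+1$ edges contribute $O(e_l)$.

Let $W$ be a composition of the operations $U,V$ that adds $d$ edges. Let $\mathcal W_f,\mathcal W_g$ be the corresponding operators. Then $\sum_T\phi_l(T)p^g_{WT}=\mathcal W_g0=0$, so \eqref{close} gives
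\begin{equation}\label{test}
|\nu\mathcal W_fh_l|=\Bigl|\sum_T\phi_l(T)(\nu p^f_{WT}-\nu'p^g_{WT})\Bigr|\le CH\eta_{l+d}.
\end{equation}
The constant does not depend on $W$. We use only $W=U^J,\ U^{J+2},\ U^JV$ with $J\in\{0,J_0\}$, where $J_0\ge L$ is chosen in Step~3 and depends only on $k$ and $R$. We take $D$ large enough to cover all the resulting trees. From now on $\U=\U_f$ and $\V=\V_f$.

\emph{Step 2: a recursion.} Put $x_i=\nu\,\U^Ju^i$. These numbers are positive and nonincreasing. By the Cauchy--Schwarz inequality, $x_{i+1}/x_i$ is nondecreasing. From \eqref{taylor} and \eqref{test} with $W=U^J$,
\[
|F_i-G_i|\le C\Bigl(\frac{x_{i+1}}{x_i}\,e_{i+1}+\frac{H\eta_{i+J}}{x_i}\Bigr),\qquad2\le i\le K .
\]
The ratio $\eta_{i+J}/x_i$ is nondecreasing for $i\le L$: it equals $\psi(m_i)/m_i$ if $J=0$, and $\eta_L/x_i$ if $J\ge L$. Since $f(i)=F_i/F_{i-1}$, we have $e_l\le C\max_{i\le l}|F_i-G_i|$. Hence
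\begin{equation}\label{rec}
e_l\le C\Bigl(\frac{x_{l+1}}{x_l}\,e_{l+1}+\frac{H\eta_{l+J}}{x_l}\Bigr),\qquad2\le l\le K .
\end{equation}

\emph{Step 3: closing the recursion.} We claim that
\begin{equation}\label{top}
e_{K+1}\le CH\eta_L/m_{L+1}.
\end{equation}
Let $\mathcal D=\V/f(2)-(K+2)\U^2$. By \eqref{UV}, the leading terms cancel on $u^K$ but not on $u^{K+1}$:
\[
\mathcal Du^K=O(u^{K+3}),\qquad\mathcal Du^{K+1}=\frac{u^{K+3}}{(K+2)(K+3)}+O(u^{K+4}).
\]
Together with \eqref{taylor}, and since $K+3=L+1$, this gives
\[
\mathcal Dh_K=-\frac{F_K}{(K+3)!}\bigl(f(K+1)-g(K+1)\bigr)u^{L+1}+O\bigl(e_Ku^{L+1}+e_{K+1}u^{L+2}\bigr).
\]
By \eqref{test}, $|\nu\,\U^J\mathcal Dh_K|\le CH\eta_L$. Apply $\nu\,\U^J$ to the last display, divide by $x_{L+1}$, and bound $e_K$ by \eqref{rec}. Using the monotonicity properties from Step~2, we find
\begin{equation}\label{absorb}
e_{K+1}\le C_1\Bigl(\frac{x_{L+2}}{x_{L+1}}\,e_{K+1}+\frac{H\eta_L}{x_{L+1}}\Bigr),
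\end{equation}
where $C_1$ does not depend on $J$.

Put $\epsilon=1/(2C_1)$. If $m_{L+2}/m_{L+1}\le\epsilon$, then \eqref{absorb} with $J=0$ gives \eqref{top}.

Suppose instead that $m_{L+2}/m_{L+1}>\epsilon$. Choose an integer $J_0\ge L$ with $J_0/R-1\ge(L+2)/\epsilon$, and take $J=J_0$. Lemma~\ref{lem:young} gives $x_{L+2}/x_{L+1}\le\epsilon$, so $e_{K+1}\le2C_1H\eta_L/x_{L+1}$. The kernel of $\U$ is bounded below for $s\le t\le R$, so $\U^{J_0}u^{L+1}\ge cu^{L+1+J_0}$ on $[0,R]$. By the assumption on $\nu$ and the monotonicity of $m_{i+1}/m_i$,
\[
x_{L+1}\ge\tfrac c2\,m_{L+1+J_0}\ge\tfrac c2\,\epsilon^{J_0}m_{L+1}.
\]
Thus \eqref{top} holds in this case too.

\emph{Step 4: returning to degree $k$.} Applying \eqref{rec} with $J=0$ and $l=k,k+1,k+2$ gives
\[
m_ke_k\le C\bigl(H\psi(m_k)+m_{k+3}e_{k+3}\bigr).
\]
If $m_{k+4}\le1$, then $m_{k+3}\le\sqrt{m_{k+2}m_{k+4}}\le\psi(m_k)$. As $e_{k+3}\le R$, we are done.

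Otherwise put $\gamma=m_{k+4}/m_{k+3}$. By the monotonicity of the ratios, $m_{k+4}\le\gamma^4m_k$ and $m_{k+5}\ge\gamma^2m_{k+3}$. For $1\le x\le y$ we have $\psi(x)^2\le17(x/y)\psi(y)^2$, so $\psi(m_{k+4})\le\sqrt{17}\,\gamma^2\psi(m_k)$. By \eqref{top},
\[
m_{k+3}e_{k+3}\le CH\psi(m_{k+4})\frac{m_{k+3}}{m_{k+5}}\le CH\psi(m_k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an outcome for which the conclusions of Lemma~\ref{lem:age} and Proposition~\ref{prop:conc} hold. By \eqref{conc} and \eqref{compare}, $Q_n(f,\nu_{\tau_n})$ is bounded in $n$. Hence so is $Q_n(\hat g,\hat\nu)$. We can therefore choose $R\ge2A$ such that $f$ and all the $\hat g$ are admissible.

Let $D$ be given by Proposition~\ref{prop:stab}. For $\log n\ge D$, the triangle inequality and \eqref{compare} give \eqref{close} with $\nu=\nu_{\tau_n}$, $\nu'=\hat\nu$, $g=\hat g$, and some $H$ independent of $n$. Thus, with $C$ depending on the outcome but not on $n$,
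\[
m_k(\tau_n)\,|\hat f_k(n)-f(k)|\le C\psi(m_k(\tau_n)).
\]
Also $|\hat f_k(n)-f(k)|\le R$ for every $n$. These two bounds and \eqref{compare} give \eqref{rate}. The remaining assertions follow from Proposition~\ref{prop:crit}.
\end{proof}

\section{The Limits of Estimation}\label{sec:lower}

\subsection{Necessity of the condition and optimality of the rate}

We show that the history contains no more information about $f(k)$ than an exponential sample of size about $N_{>k}(n)$. For independent samples, lower bounds of iterated logarithm type go back to Farrell \cite{Far}; see also \cite{DH}. We include a short Bayesian proof of the form needed here.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the random time-change construction of Markov chains \cite[Chapter~6]{EK}. Take independent Poisson processes $\Pi_i$, of rate $f(i)$ for $i\ne k$ and of rate $\theta$ for $i=k$. Run $\Pi_i$ at a speed equal to the current number of nodes of degree $i$. When it jumps, attach a new node to a uniformly chosen node of degree $i$. The resulting sequence of trees has law $\Prob_\theta$.

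Let $\xi_1,\xi_2,\dots$ be the interarrival times of $\Pi_k$. Let $\mathcal G_N$ be generated by $\xi_1,\dots,\xi_N$, the other Poisson processes, and the uniform variables used for the choices. The map from these inputs to the trees does not involve $\theta$. Let $n_N\le\infty$ be the first stage at which $N_{>k}=N$. Then $n_N$ and the history up to that stage are $\mathcal G_N$-measurable; if $n_N=\infty$, this is the whole history.

(i) On $\mathcal G_N$, the laws for different $\theta$ are mutually absolutely continuous. If a set $B$ of histories is $\Prob_\theta$-null, then $B\cap\{n_N=\infty\}$ is therefore $\Prob_{\theta'}$-null for all $N$ and $\theta'$. By Proposition~\ref{prop:crit}, $\Prob_{\theta'}(n_N=\infty\text{ for some }N)=1$. So $\Prob_{\theta'}(B)=0$. The last claim follows because equivalent laws give the same limits in probability.

(ii) Now every $n_N$ is finite almost surely. Give $\theta$ a standard exponential prior and work under the joint law. Given $\mathcal G_N$, the variable $\theta$ has a gamma distribution with mean
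\[
\bar\theta_N=\frac{N+1}{1+\xi_1+\dots+\xi_N}
\]
and variance $\bar\theta_N^2/(N+1)$. Put $\varepsilon_N=\sqrt{\log\log N/N}$. The law of the iterated logarithm and Chebyshev's inequality give, almost surely and for every $\delta>0$,
\[
\limsup_N\frac{|\bar\theta_N-\theta|}{\varepsilon_N}=\sqrt2\,\theta,\qquad\Prob\bigl(|\bar\theta_N-\theta|\le\delta\varepsilon_N\mid\mathcal G_N\bigr)\to1 .
\]
For rational $a>0$ and an integer $N_0\ge3$, let $B$ be the event that $|\tilde\theta_{n_N}-\theta|\le a\varepsilon_N$ for all $N\ge N_0$. By L\'evy's zero--one law, $\Prob(B\mid\mathcal G_N)\to1$ almost surely on $B$.

On $B$, the intervals $\tilde\theta_{n_N}\pm a\varepsilon_N$ and $\bar\theta_N\pm\delta\varepsilon_N$ thus eventually both have posterior probability above $1/2$, and so they intersect. Hence $|\bar\theta_N-\theta|\le(2a+\delta)\varepsilon_N$ eventually, which forces $a\ge\theta/\sqrt2$ almost surely on $B$. Letting $a$ and $N_0$ vary, we get
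\[
\limsup_N|\tilde\theta_{n_N}-\theta|/\varepsilon_N\ge\theta/\sqrt2
\]
almost surely. Fubini's theorem completes the proof.
\end{proof}

\subsection{Discussion and open problems}

For every positive attachment function, one unlabelled snapshot recovers the same values $f(k)$ as the full history, and with the same almost sure order of error. Three questions are left aside.

\paragraph{Constants.} The constant in \eqref{rate} is random and we have not optimized it. We do not obtain a limit distribution for $\hat f_k(n)$.

\paragraph{Computation.} The criterion \eqref{Q} involves polynomially many trees and is convex in $\nu$. Its weights were chosen for the proof, and we have not studied its finite-sample behaviour. The identities of Lemma~\ref{lem:id} may lead to simpler estimating equations.

\paragraph{Several edges per node.} The proof uses the independence of descendant trees. We do not know the analogue of \eqref{cond} when each node arrives with more than one edge.

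\end{document}
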